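# CONCAVE RATIOS OF PRINCIPAL MINORS BEYOND THE $LDL^T$ PIVOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $LDL^T$ formulation of a semidefinite program is convex because each pivot, a quotient of two principal minors, is concave on the positive definite matrices. We ask how far this extends to other products of real powers of principal minors. Call such a product a pivot product if it is built from nonnegative powers of pivots, taken from any number of elimination orders. Every pivot product is log-concave. We prove that: (i) the converse holds for matrices of order $n\le3$ and fails for every $n\ge4$; (ii) for $n\ge4$ no finite list of ratios generates all the log-concave ones; (iii) deciding log-concavity is coNP-hard, even if only the determinant and $2\times2$ minors occur; and (iv) the power of the determinant that makes both a ratio and its reciprocal pivot products exceeds the power that makes both log-concave by a worst-case factor of $2^{n/2}$, up to polynomial factors. The converse is restored when the entries are replaced by large enough blocks, and the block size required is exponential in $n$.

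**Key words.** Semidefinite programming, $LDL^T$ factorization, principal minors, log-concavity, secret sharing.

**AMS subject classifications.** 15A45, 90C22, 90C25, 90C60

**1. Introduction.** This paper concerns the description by scalar inequalities of the matrix constraint in the semidefinite program (SDP)

$$\min_{X\in\mathbb S^n}\ C\bullet X\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq0.\tag{1}$$

Fletcher [12] expressed the constraint through the pivots of the factorization $X=LDL^T$, and Benson and Vanderbei [4] passed the resulting inequalities $d_{[i]}(X)\ge0$ to a nonlinear programming solver. Raghunathan and Biegler [16] developed this formulation into an interior point method whose cost per iteration, for dense data, matches that of the standard directions. Their analysis starts from the identity

$$d_{[i]}(X)=\frac{\det X_{\{1,\dots,i\}}}{\det X_{\{1,\dots,i-1\}}},\tag{2}$$

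where $X_S$ is the principal submatrix indexed by $S$. They obtain the derivatives of the pivots from (2), and the convexity of the formulation from the concavity of the pivots [16, Theorem 3.3].

The same derivative calculation applies to any *ratio of principal minors*

$$g_c(X)=\prod_{\emptyset\ne S\subseteq\{1,\dots,n\}}(\det X_S)^{c_S},\qquad c_S\in\mathbb R.\tag{3}$$

The reach of the approach therefore depends on which ratios are concave. Define

$$\mathcal C_n=\{c\mid\ln g_c\text{ is concave on }\mathbb S^n_{++}\}.$$

Suppose the degree $\deg c=\sum_S|S|c_S$ is positive. Then $c\in\mathcal C_n$ if and only if $g_c^{1/\deg c}$ is concave, because a positive quasiconcave function that is homogeneous of degree one is concave. The cone $\mathcal C_n$ also governs the step computation. The reduced Newton operator in [16, Eq. (25)] is the Hessian of $-\sum_iw_i\ln d_{[i]}$, with $w_i$ frozen at the product of the pivot and its multiplier. With constraints of the form (3), it is likewise the Hessian of some $-\ln g_c$.

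Each quotient $\det X_S/\det X_{S\setminus\{i\}}$ is a pivot for some elimination order. Let $\mathcal P_n$ be the convex cone generated by the exponent vectors of these quotients, and call $g_c$ a *pivot product* if $c\in\mathcal P_n$. The inclusion $\mathcal P_n\subseteq\mathcal C_n$ goes back to Bergström [5] and Fan [11]. It covers the weighted Cholesky barriers studied by Chua [8]. We know of no earlier example of a log-concave ratio outside $\mathcal P_n$.

A parallel question has been studied for *bounded* ratios. Hall and Johnson [14] determined these for $n=4$ and found a finite set of generators that goes beyond the Hadamard–Fischer inequalities. Later work includes Al Ahmadieh, Rincón, Vinzant and Yu [2] and Boege and Bouthat [6]. Those results bound the values of $g_c$, whereas our question concerns its Hessian. Concavity of signed sums of entropies of discrete random variables is studied by Loh and Wibisono [15], with sufficient conditions analogous to $c\in\mathcal P_n$.

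**1.1. Focus of the paper and contributions.** We show where the concavity of the pivots accounts for all log-concave ratios, and measure its shortfall elsewhere.

It accounts for all of them when $n\le3$, when the minors are nested as in (2), and when the ratio is invariant under permutations. In order four it does not. For example,

$$(\det X)^{2.9999}\ \frac{\det X_{13}\,\det X_{14}\,\det X_{24}}{\det X_{12}\,\det X_{23}\,\det X_{34}}\tag{4}$$

is log-concave and is not a pivot product. We place (4) in a family along which the boundary of $\mathcal C_4$ follows a power law with sharp exponent $4/3$. Hence $\mathcal C_n$ is not polyhedral for $n\ge4$, in contrast to the cone of bounded ratios of order four.

We then prove two lower bounds. First, membership in $\mathcal C_n$ is coNP-hard, although membership in $\mathcal P_n$ reduces to a linear program. This is an analogue for (3) of the theorem of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] on quartic polynomials. Second, the two cones are exponentially far apart, and we determine the exponential rate. The examples for the second bound are probabilistic.

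Several ideas come from secret sharing. The test matrices in §3 encode the schemes of Shamir [19] and of Benaloh and Leichter [3]. A related use of Gaussian models appears in Cover and Van Campenhout [9]. The path $12,23,34$ in (4) is the example of [3] that admits no ideal scheme, and the counting in §6 follows the approach of Rónyai, Babai and Ganapathy [17] to span programs. Lower bounds for secret sharing do not transfer directly, since positive definite matrices can degenerate at several scales (Remark 4.1). Our main new tool is the pair of inequalities in Lemma 4.1, which hold uniformly over all such degenerations.

**1.2. Organization of the paper.** §2 describes the two cones by linear inequalities, and §3 treats the cases in which they agree. §4 constructs the examples of order four. §5 proves the hardness result and §6 the exponential separation. Conclusions are given in §7.

**1.3. Notation.** We write $[n]=\{1,\dots,n\}$ and abbreviate $\{i,j\}$ to $ij$. Thus $X_{13}$ is a $2\times2$ submatrix. We set $\det X_\emptyset=1$. The symmetric and the positive definite matrices are denoted by $\mathbb S^n$ and $\mathbb S^n_{++}$, the Frobenius norm by $\|\cdot\|_F$, and the vector of ones by $\mathbf 1$. The vectors $c,h$ are indexed by the nonempty subsets of $[n]$, and $c\cdot h=\sum_Sc_Sh_S$. An *up-set* $\mathcal U$ is a nonempty family of nonempty subsets that is closed under taking supersets. Its indicator vector is $\chi_{\mathcal U}$, and $c(\mathcal U)=c\cdot\chi_{\mathcal U}$.

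**2. Second Derivatives of $\ln g_c$.** For $X\in\mathbb S^n_{++}$ and $H\in\mathbb S^n$,

$$\frac{d^2}{dt^2}\ln g_c(X+tH)\Big|_{t=0}=-c\cdot h,\qquad h_S=\operatorname{tr}\big((X_S^{-1}H_S)^2\big).\tag{5}$$

We call $h$ a *profile* when $H$ is scaled so that $h_{[n]}=1$. Let $\mathcal H_n$ be the closure of the set of profiles.

LEMMA 2.1. *The following hold.*

(a) *The profiles are exactly the vectors*

$$h_S=\|P_S\Delta P_S\|_F^2,\tag{6}$$

*where $\Delta\in\mathbb S^n$, $\|\Delta\|_F=1$, and $P_S$ is the orthogonal projector onto $\operatorname{span}\{v_i\mid i\in S\}$ for a basis $v_1,\dots,v_n$ of $\mathbb R^n$. In particular, $0\le h_T\le h_S\le1$ for $h\in\mathcal H_n$ and $T\subseteq S$.*

(b) *$c\in\mathcal C_n$ if and only if $c\cdot h\ge0$ for all $h\in\mathcal H_n$.*

(c) *$c\in\mathcal P_n$ if and only if $c(\mathcal U)\ge0$ for all up-sets $\mathcal U$. For rational $c$, given by a list of its nonzero entries, this can be decided in polynomial time.*

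*Proof.* Write $X=V^TV$ and $H=V^T\Delta V$, where $V$ has columns $v_i$. If $V_S$ collects the columns in $S$, then $P_S=V_SX_S^{-1}V_S^T$. This turns (5) into (6) and proves (a). Part (b) follows from (5).

The dual cone of $\mathcal P_n$ consists of the nonnegative, nondecreasing set functions. Each of these is a nonnegative combination of the indicators of its superlevel sets. Since $\mathcal P_n$ is closed, the first claim in (c) follows. Equivalently, $c\cdot y\ge0$ for every nondecreasing function $y$ from the support of $c$ to $[0,1]$. This condition is a linear program of polynomial size. $\square$

Parts (a) and (b) recover $\mathcal P_n\subseteq\mathcal C_n$. For the reverse inclusion we need to know which $\chi_{\mathcal U}$ lie in $\mathcal H_n$.

LEMMA 2.2. *Let $\mathcal U$ be an up-set. Either of the following conditions implies $\chi_{\mathcal U}\in\mathcal H_n$.*

(a) *Along some sequence of pairs $(a,\Sigma)\in\mathbb R^n\times\mathbb S^n_{++}$, the quantity $J_S=a_S^T\Sigma_S^{-1}a_S$ tends to $\infty$ for $S\in\mathcal U$ and to $0$ for $S\notin\mathcal U$.*

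(b) *There are a vector $a$ and a matrix $W$ with $n$ rows such that $\mathcal U=\{S\mid a_S\notin\operatorname{range}W_S\}$, where $W_S$ consists of the rows in $S$.*

*Proof.* Take $X=\Sigma+aa^T$ and $H=aa^T$. By the Sherman–Morrison formula, (5) gives $h_S=(J_S/(1+J_S))^2$. Since $h_{[n]}\to1$, normalization does not change the limit, and (a) follows.

For (b), take $\Sigma=\tau WW^T+\tau^{-1}I$ with $\tau\to\infty$. The eigenvalues of $\Sigma_S$ tend to $\infty$ on $\operatorname{range}W_S$ and to $0$ on its orthogonal complement. Hence (a) applies. $\square$

We also consider matrices of order $nr$, partitioned into $r\times r$ blocks. In this case $X_S$ in (3) consists of the block rows and columns in $S$, and we denote the cone of log-concave ratios by $\mathcal C_{n,r}$. The *block profiles* are the restrictions of profiles of order $nr$ to unions of blocks. Lemma 2.1(b) holds for them, and they are nondecreasing. Thus $\mathcal P_n\subseteq\mathcal C_{n,r}$.

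**3. Cases in Which the Pivots Suffice.**

THEOREM 3.1. *Let $c\in\mathcal C_n$. Then $c\in\mathcal P_n$ in each of the following cases:*

(i) *$n\le3$;*

(ii) *the sets with $c_S\ne0$ form a chain;*

(iii) *$c_S$ depends only on $|S|$.*

*Moreover, $\mathcal C_{n,r}=\mathcal P_n$ whenever $r\ge2^{n-1}$.*

*Proof.* For $1\le k\le|T|$, let $\mathcal U_{T,k}=\{S\mid|S\cap T|\ge k\}$. For $i\in T$, set $a_i=1$ and let the $i$th row of $W$ be $(i,i^2,\dots,i^{k-1})$, with $W=0$ if $k=1$. Set the remaining rows of $a$ and $W$ to zero. Then $a_S\in\operatorname{range}W_S$ exactly when some polynomial of degree less than $k$ vanishes at $0$ and equals $1$ on $S\cap T$. This happens exactly when $|S\cap T|<k$. By Lemma 2.2(b),

$$\chi_{\mathcal U_{T,k}}\in\mathcal H_n.\tag{7}$$

Consider (i). Up to relabeling, only two up-sets for $n\le3$ are not of the form $\mathcal U_{T,k}$. The one with minimal sets $1$ and $23$ is obtained in Lemma 2.2(b) from $a=(1,0,1)^T$, $W=(0,1,1)^T$. The one with minimal sets $12$ and $13$ is obtained from $a=(0,1,1)^T$, $W=(1,1,1)^T$. The claim follows from Lemma 2.1.

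Consider (ii). If an up-set $\mathcal U$ meets the chain, let $T$ be its smallest member in the chain. Then $c(\mathcal U)=c(\mathcal U_{T,|T|})\ge0$ by (7). Otherwise $c(\mathcal U)=0$.

Consider (iii). Let $G_k$ be the geometric mean of the principal minors of order $k$, with $G_0=1$. Then $G_k/G_{k-1}$ is the geometric mean of the $k$th pivots over all orders, and

$$g_c=\prod_{k=1}^n(G_k/G_{k-1})^{c(\mathcal U_{[n],k})}.$$

The exponents are nonnegative by (7).

Finally, let $\mathcal U$ have minimal sets $T_1,\dots,T_\ell$. For each $j$, take the pair $(a,W)$ constructed for $\mathcal U_{T_j,|T_j|}$ and keep the rows in $T_j$. Stack these vectors and arrange the matrices block diagonally. Assign to block $i$ the rows that came from index $i$. There are at most $2^{n-1}$ of them, so we can pad each block to size $r$ with zero rows. On the union of the blocks in $S$, the vector lies outside the range of the matrix exactly when $S$ contains some $T_j$. By Lemma 2.2(b), $\chi_{\mathcal U}$ is a limit of block profiles. Hence $\mathcal C_{n,r}\subseteq\mathcal P_n$. $\square$

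**4. New Concave Ratios.** From order four on, profiles obey restrictions other than monotonicity.

LEMMA 4.1. *Let $n\ge4$ and $h\in\mathcal H_n$. For any four distinct indices, labeled $1,2,3,4$,*

$$|h_{14}-h_{23}|\le10\,(2-h_{12}-h_{34}+h_{13}+h_{24})^{1/4},\tag{8}$$

$$h_{34}^{1/2}\,|h_{23}-h_{24}|\le12\,(1-h_{12}+h_2+h_{13}+h_{14})^{1/4}.\tag{9}$$

*Proof.* See Appendix A. $\square$

The next lemma supplies test profiles.

LEMMA 4.2. *Let $n\ge3$ and let $(x_i,y_i)$, $i\in[n]$, be distinct points of the plane. There is $h\in\mathcal H_n$ with*

$$h_{ij}=\left(\frac{(y_i-y_j)^2}{(x_i-x_j)^2+(y_i-y_j)^2}\right)^2\quad\text{for all }i\ne j.\tag{10}$$

*Proof.* In (6), take $\Delta=e_3e_3^T$ and $v_i=e_1+\tau x_ie_2+\tau y_ie_3$, where the $e_k$ are coordinate vectors. As $\tau\downarrow0$, the span of $v_i,v_j$ tends to the span of $e_1$ and $(x_i-x_j)e_2+(y_i-y_j)e_3$, which gives (10). The $v_i$ are pairwise independent, so they can be perturbed into a basis with arbitrarily small changes in all $h_{ij}$. Compactness of $\mathcal H_n$ completes the proof. $\square$

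In (10), the value $1$ corresponds to a vertical segment and the value $0$ to a horizontal one. For these profiles, (8) says that the two diagonals of an approximate rectangle are almost equally steep.

**4.1. A family of order four.** For $\kappa\in\mathbb R$ and $0\le t\le1$, define on $\mathbb S^4_{++}$

$$g_{\kappa,t}(X)=(\det X)^\kappa\ \frac{\det X_{13}\,\det X_{24}}{\det X_{12}\,\det X_{34}}\left(\frac{\det X_{14}}{\det X_{23}}\right)^t.$$

THEOREM 4.3. *The ratio $g_{\kappa,t}$ is a pivot product if and only if $\kappa\ge2+t$. It is log-concave if and only if $\kappa\ge\kappa(t)$, where the threshold satisfies*

$$2+\tfrac17t^{4/3}\le\kappa(t)\le2+11\,t^{4/3}\qquad\text{and}\qquad\kappa(1)\le2.9999.\tag{11}$$

*Consequently, for every $n\ge4$, the cone $\mathcal C_n$ is not polyhedral and strictly contains $\mathcal P_n$.*

*Proof.* Let $c$ be the exponent vector of $g_{\kappa,t}$. The up-set with minimal sets $12,23,34$ has $c(\mathcal U)=\kappa-2-t$. Hence $c\in\mathcal P_4$ requires $\kappa\ge2+t$. This condition is also sufficient, because $\det X_S$ and $\det X/\det X_S$ are pivot products.

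Put $\eta(h)=2-h_{12}-h_{34}+h_{13}+h_{24}\ge0$. By Lemma 2.1(b), log-concavity is equivalent to

$$\kappa\ge\kappa(t):=2+\max_{h\in\mathcal H_4}\big(t(h_{23}-h_{14})-\eta(h)\big).$$

Setting $\rho=\eta(h)^{1/4}$ and using (8), we obtain

$$\kappa(t)-2\le\max_{\rho\ge0}(10t\rho-\rho^4)=3(5t/2)^{4/3}\le11\,t^{4/3}.$$

Since $h_{23}-h_{14}\le1$, we also have

$$\kappa(1)-2\le\max_{\rho\ge0}\big(\min\{1,10\rho\}-\rho^4\big)=1-10^{-4}.$$

For the lower bound, apply Lemma 4.2 to the points $(0,0)$, $(0,1)$, $(1,-s)$, $(1,1-s)$ with $0\le s\le\frac12$. With $\varphi(y)=y^4/(1+y^2)^2$, this gives

$$h_{12}=h_{34}=1,\quad h_{13}=h_{24}\le s^4,\quad h_{23}=\varphi(1+s),\quad h_{14}=\varphi(1-s).$$

On $[\frac12,\frac32]$ we have $\varphi'(y)=4y^3/(1+y^2)^3\ge\frac14$. Thus $\kappa(t)-2\ge ts/2-2s^4$. The choice $s=(t/16)^{1/3}$ gives the value $3ts/8\ge t^{4/3}/7$ and proves (11).

If $\mathcal C_4$ were polyhedral, then $\kappa(t)$ would be affine on some interval $[0,t_0]$ with $t_0>0$. This contradicts (11). For $n>4$, the cone $\mathcal C_4$ is the section of $\mathcal C_n$ on which $c_S=0$ for all $S\not\subseteq[4]$. Hence $\mathcal C_n$ is not polyhedral either, and it differs from the polyhedral cone $\mathcal P_n$. $\square$

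**4.2. The role of the path.** For a graph $G$ on $[n]$ with at least one edge, let $\mathcal U_G$ consist of the sets that contain an edge. Among these up-sets, the path used above is the only obstruction.

THEOREM 4.4. *The inequality $c(\mathcal U_G)\ge0$ holds for all $c\in\mathcal C_n$ if and only if $G$ has no induced path on four vertices.*

*Proof.* If $G$ has such a path, the ratio (4) on its four vertices has $c(\mathcal U_G)=-10^{-4}$.

For the converse, note that $J_S$ in Lemma 2.2 is the maximum of $(\alpha^Ta)^2/\alpha^T\Sigma\alpha$ over nonzero $\alpha$ supported in $S$. Let $J_S^0$ be the same maximum under the extra constraint $\mathbf 1^T\alpha=0$, with $J^0_S=0$ for $|S|\le1$. By compactness of the unit sphere, adding $\tau zz^T$ to $\Sigma$ and letting $\tau\to\infty$ imposes the constraint $z^T\alpha=0$ on either maximum. With $z=\mathbf 1$, this turns $J_S$ into $J_S^0$. Since $J_S$ is nondecreasing in $S$, it suffices to make $J^0_S$ arbitrarily large on all edges and arbitrarily small on all independent sets.

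We do so by induction, allowing edgeless graphs. A single vertex is trivial. A larger graph with no induced four-vertex path is the disjoint union or the join of two smaller such graphs [18]. Let these have vertex sets $V',V''$ and pairs $(a',\Sigma')$, $(a'',\Sigma'')$.

For the disjoint union, take $a=(a',a'')$ and $\Sigma=\Sigma'\oplus(\Sigma''+\tau\mathbf 1\mathbf 1^T)$. Then $J^0_S\to J^0_{S\cap V'}+J^0_{S\cap V''}$ as $\tau\to\infty$, which has the required behavior.

For the join, take $a=(a',a''+\tau\mathbf 1)$ and $\Sigma=\Sigma'\oplus\Sigma''$. Then $J_S^0$ is unchanged on sets within one part, and these include all independent sets. It tends to $\infty$ on pairs that meet both parts. This completes the induction. $\square$

REMARK 4.1. *A connected graph has an ideal secret sharing scheme only if it is complete multipartite [7]. The class in Theorem 4.4 is larger. For instance, it contains the triangle with a pendant edge.*

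**5. Complexity of Deciding Concavity.** Theorem 4.3 rules out a finite list of generators. We now show that, unless $\mathrm{NP}=\mathrm{coNP}$, no system of polynomially checkable certificates of polynomial length covers all log-concave ratios.

THEOREM 5.1. *Deciding whether $c\in\mathcal C_n$, with $n$ part of the input, is coNP-hard. This holds even when $c$ is supported on $[n]$ and on pairs, and its entries are integers bounded by a polynomial in $n$.*

*Proof.* The following problem is NP-complete [10]. Given a graph $(V,E)$, terminals $t_1,t_2,t_3\in V$ and an integer $0\le k<|E|$, decide whether deleting at most $k$ edges separates the terminals pairwise.

Given an instance, use the index set $V\cup\{o,u_1,u_2\}$, so that $n=|V|+3$. Define two families of pairs,

$$Q=\{ou_1,\ ou_2,\ u_1t_1,\ u_2t_2\},\qquad Z=\{oi\mid i\in V\}\cup\{u_1t_2,\ u_1t_3,\ u_2t_3\},$$

and put $M=|E|\,(2|E|)^2(24|V|)^4$. Let $c$ equal $-M$ on $Q$, $M$ on $Z$, $-1$ on $E$, and $4M+|E|-k-\frac12$ on the full index set. For $h\in\mathcal H_n$,

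$$c\cdot h=M\eta+|E|-k-\tfrac12-\sum_{ij\in E}h_{ij},\qquad\eta=\sum_{S\in Q}(1-h_S)+\sum_{S\in Z}h_S.\tag{12}$$

The vector $2c$ has the form required in the theorem. We show that $c\notin\mathcal C_n$ exactly when a separating set of at most $k$ edges exists.

Suppose such a set exists. Then there is a partition $V_1,V_2,V_3$ of $V$ with $t_\ell\in V_\ell$ and at most $k$ edges between different parts. Number the vertices $1,\dots,|V|$. Apply Lemma 4.2 with $o$ at $(0,0)$, $u_\ell$ at $(0,\tau^{2\ell})$, and $i\in V_\ell$ at $(\tau^{2\ell-1},i)$. Every edge within a part has $h_{ij}=1$, and $\eta\to0$ as $\tau\to\infty$. Hence $c\cdot h<0$ for large $\tau$.

Now suppose every separating set has at least $k+1$ edges, and let $h\in\mathcal H_n$. If $M\eta\ge|E|$, then (12) is nonnegative. Otherwise

$$\eta^{1/4}<\frac1{24|V|\sqrt{2|E|}}.$$

Let $E'$ be the set of edges with $h_{ij}>1/(2|E|)$. For $ij\in E'$ and $\ell\in\{1,2\}$, apply (9) to the indices $(o,u_\ell,i,j)$. Its bracket is at most $\eta$, since $h_{u_\ell}\le h_{u_\ell t_3}$. Therefore

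$$|h_{u_\ell i}-h_{u_\ell j}|<\frac1{2|V|}.$$

So $i\mapsto h_{u_\ell i}$ varies by less than $\frac12$ on each component of $(V,E')$. On the other hand, each of the differences

$$h_{u_1t_1}-h_{u_1t_2},\qquad h_{u_1t_1}-h_{u_1t_3},\qquad h_{u_2t_2}-h_{u_2t_3}$$

is at least $1-\eta>\frac12$. Thus $E\setminus E'$ separates the terminals, and $|E'|\le|E|-k-1$. It follows that

$$\sum_{ij\in E}h_{ij}\le|E'|+\tfrac12\le|E|-k-\tfrac12,$$

and (12) is again nonnegative. $\square$

The ratios in this proof have positive degree. The theorem therefore applies also to the concavity of the constraint functions $g_c^{1/\deg c}$.

**6. Distance Between the Two Cones.** Every ratio becomes a pivot product after multiplication by a large power of $\det X$. For $c$ with $c_{[n]}=0$, let $\|c\|_{\rm piv}$ be the least $\kappa$ such that $(\det X)^\kappa g_c$ and $(\det X)^\kappa/g_c$ are both pivot products. Let $\|c\|_{\rm cv}$ be the least $\kappa$ such that both are log-concave. By Lemma 2.1,

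$$\|c\|_{\rm piv}=\max_{\mathcal U}|c(\mathcal U)|,\qquad\|c\|_{\rm cv}=\max_{h\in\mathcal H_n}|c\cdot h|.$$

In this section $n\ge2$, $k=\lfloor n/2\rfloor$ and $N=\binom nk\ge2^n/(2\sqrt n)$. We use Warren's theorem [20] in the form given in [13]: if $s\ge d$, then $s$ real polynomials of degree at most $D$ in $d$ variables take at most $(8eDs/d)^d$ sign vectors in $\{-,0,+\}^s$.

LEMMA 6.1. *There is an absolute constant $\gamma_1$ with the following property. For $1\le r\le2^n$, there is a vector $\sigma$, equal to $\pm1$ on the sets of size $k$ and zero elsewhere, such that*

$$|\sigma\cdot h|\le\gamma_1\,r\,n^{3/2}\sqrt N$$

*for every block profile $h$ with block size $r$.*

*Proof.* The pair $(X,H)$ has $d=nr(nr+1)$ real coordinates. The trace in (5) equals $p_S/q_S$, where $q_S=(\det X_S)^2>0$ and $p_S,q_S$ are polynomials of degree at most $2nr$. After normalization, $h_S\ge j/N$ holds exactly when

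$$Np_Sq_{[n]}-j\,q_Sp_{[n]}\ge0.$$

For $|S|=k$ and $1\le j\le N$, these are $N^2$ polynomials of degree at most $4nr$. Their signs determine the rounded vector $\tilde h_S=\lfloor Nh_S\rfloor/N$, $|S|=k$. Repeating polynomials if necessary, Warren's theorem shows that the number $\Lambda$ of rounded vectors satisfies

$$\ln\Lambda\le d\ln\big(32e\,nr(N^2+d)\big)=O(n^3r^2).$$

Choose the signs of $\sigma$ independently and uniformly. For each fixed $\tilde h\in[0,1]^N$, Hoeffding's inequality bounds the probability of $|\sigma\cdot\tilde h|>\tau$ by $2e^{-\tau^2/(2N)}$. Taking $\tau=\sqrt{2N\ln(4\Lambda)}$, we find a choice of signs with $|\sigma\cdot\tilde h|\le\tau$ for all $\tilde h$. Since $|\sigma\cdot(h-\tilde h)|\le1$, the claim follows. $\square$

THEOREM 6.2. *There is an absolute constant $\gamma>0$ such that, for all $n\ge2$,*

$$\gamma\,n^{-7/4}\,2^{n/2}\ \le\ \max_{c\ne0,\ c_{[n]}=0}\ \frac{\|c\|_{\rm piv}}{\|c\|_{\rm cv}}\ \le\ (2n+1)\,2^{n/2}.\tag{13}$$

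*Further, $\mathcal C_{n,r}\ne\mathcal P_n$ for every block size $r<\gamma\,n^{-7/4}2^{n/2}$.*

*Proof.* Put $\gamma=\min\{1,1/(2\sqrt2\gamma_1)\}$ and take $\sigma$ from Lemma 6.1. Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that at least $N/2$ of its signs are negative. The sets with negative sign, together with all sets of size greater than $k$, form an up-set $\mathcal U$ with $\sigma(\mathcal U)\le-N/2$. Thus $(\det X)^\kappa g_\sigma$ is not a pivot product when $\kappa<N/2$.

For $r=1$ we have $\|\sigma\|_{\rm piv}\ge N/2$ and $\|\sigma\|_{\rm cv}\le\gamma_1n^{3/2}\sqrt N$, which gives the lower bound in (13). For $r<\gamma n^{-7/4}2^{n/2}$, the exponent $\kappa=\gamma_1rn^{3/2}\sqrt N$ is less than $N/2$ and makes $(\det X)^\kappa g_\sigma$ log-concave with block size $r$. This proves the last claim.

For the upper bound, observe that for $S\ne\emptyset$ and $T\subseteq[n]$,

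$$(-1)^{|S\cap T|}=\chi_{\mathcal U_{[n],1}}(S)+2\sum_{j=1}^{|T|}(-1)^j\chi_{\mathcal U_{T,j}}(S).$$

By (7), every sum $\sum_Sc_S(-1)^{|S\cap T|}$ is therefore at most $(2n+1)\|c\|_{\rm cv}$ in absolute value. The mean square of these sums over $T$ is $\|c\|_2^2$, by Parseval's identity. Hence

$$\|c\|_{\rm piv}\le\|c\|_1\le2^{n/2}\|c\|_2\le(2n+1)2^{n/2}\|c\|_{\rm cv}.\qquad\square$$

**7. Conclusions.** We studied how far the concavity behind the $LDL^T$ formulation extends among ratios of principal minors. Pivot products exhaust the log-concave ratios in orders up to three, and they are the only ratios that remain log-concave for blocks of every size. From order four on, there are other log-concave ratios, and no finite list generates them. As the order grows, recognizing them is coNP-hard and the gap in (13) is exponential.

These results concern the convexity of formulations, and we do not claim that the new ratios give a faster interior point method. We have not determined $\kappa(t)$ exactly or found explicit ratios attaining the rate in (13). The least block size for which $\mathcal C_{n,r}=\mathcal P_n$ lies between $\gamma n^{-7/4}2^{n/2}$ and $2^{n-1}$, and its exponential rate remains open.

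### Appendix A. Proof of Lemma 4.1.

By continuity, we may assume that $h$ has the form (6). Let $\eta>0$ be any upper bound on the bracket in the inequality being proved, and put $\rho=\eta^{1/4}$ and $\epsilon=\rho^2$. The left-hand sides are at most $1$, so we may assume $\rho\le0.1$. Then $\epsilon\le\rho/10\le0.01$. In both cases, monotonicity of $h$ gives

$$1-h_{12}+h_1+h_2\le\eta.$$

*Common estimates.* Let $\Pi=\operatorname{span}\{v_1,v_2\}$. Scale $v_1,v_2$ to unit length. Scale $v_3,v_4$ so that their components $n_3,n_4$ orthogonal to $\Pi$ have unit length. For $i\in\{1,2\}$, let $f_i\in\Pi$ be a unit vector orthogonal to $v_i$. For $j\in\{3,4\}$, put

$$s_{ij}=f_i^Tv_j,\qquad\psi_{ij}=\arctan|s_{ij}|.$$

Expand $B=P_{12}\Delta P_{12}$ in the basis $v_i,f_i$ as

$$B=\delta_iv_iv_i^T+B_i,\qquad B_i=\xi_i(v_if_i^T+f_iv_i^T)+m_if_if_i^T.$$

Then $\delta_i^2=h_i$ and $\|\Delta-B_i\|_F^2=1-h_{12}+h_i$. Hence

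$$|\delta_i|\le\epsilon,\qquad\|\Delta-B_i\|_F\le\epsilon,\qquad1-\eta\le2\xi_i^2+m_i^2\le1.\tag{14}$$

The span of $v_i,v_j$ has the orthonormal basis $v_i$, $(s_{ij}f_i+n_j)/(1+s_{ij}^2)^{1/2}$. So $\|P_{ij}B_iP_{ij}\|_F^2=\Phi_i(\psi_{ij})$, where

$$\Phi_i(\psi)=2\xi_i^2\sin^2\psi+m_i^2\sin^4\psi=(2\xi_i^2+m_i^2)\sin^2\psi-m_i^2\sin^2\psi\cos^2\psi.$$

By (14), $|h_{ij}^{1/2}-\Phi_i(\psi_{ij})^{1/2}|\le\epsilon$, and thus $|h_{ij}-\Phi_i(\psi_{ij})|\le2\epsilon$.

Since $\delta_i+m_i=\operatorname{tr}B$, we have $|m_1-m_2|\le2\epsilon$. The second expression for $\Phi_i$ then gives $|\Phi_1-\Phi_2|\le\eta+\epsilon\le2\epsilon$. The first gives $|\Phi_i'|\le3\sqrt3/4<1.3$. Therefore, for $i,i'\in\{1,2\}$ and $j,j'\in\{3,4\}$,

$$|h_{ij}-h_{i'j'}|\le1.3\,|\psi_{ij}-\psi_{i'j'}|+6\epsilon.\tag{15}$$

If $h_{ij}\le\eta$, then $(1-\eta)\sin^4\psi_{ij}\le\Phi_i(\psi_{ij})\le4\epsilon^2$, so $\sin^2\psi_{ij}\le2.01\epsilon$. This yields

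$$h_{ij}\le\eta\ \Longrightarrow\ |s_{ij}|\le1.5\rho.\tag{16}$$

*Proof of (8).* Here (16) applies to $s_{13}$ and $s_{24}$. Let $\lambda,\lambda'$ be the eigenvalues of $B$ on $\Pi$, with $|\lambda|\ge|\lambda'|$, and let $x\in\Pi$ be a unit eigenvector for $\lambda$. From $2\lambda^2\ge1-\eta$ we get $|\lambda|\ge0.7$. Put $A_i=|f_i^Tx|$. Evaluating $v_i^TBv_i$ gives

$$(\lambda-\lambda')A_i^2=\lambda-\delta_i.$$

Since $A_i\le1$, it follows that $|\lambda-\lambda'|\ge0.69$. Since $|\lambda-\lambda'|\le2|\lambda|$, it also follows that $A_i\ge0.7$. Consequently,

$$|A_1-A_2|\le\frac{2\epsilon}{0.69\cdot1.4}\le2.1\epsilon.\tag{17}$$

Next,

$$\|B-P_{34}\Delta P_{34}\|_F\le(1-h_{12})^{1/2}+(1-h_{34})^{1/2}\le\sqrt2\,\epsilon.$$

As $x=Bx/\lambda$, there are $\alpha,\beta$ with $\|x-\alpha v_3-\beta v_4\|\le2.1\epsilon$. The component of this vector orthogonal to $\Pi$ gives

$$\big||\alpha|-|\beta|\big|\le2.1\epsilon.\tag{18}$$

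Its component along $f_1$, together with (16) and (18), gives

$$\big|A_1-|\beta||s_{14}|\big|\le1.5\rho|\alpha|+2.1\epsilon\le1.5\rho|\beta|+2.5\epsilon.$$

Thus $\beta\ne0$, and $|s_{14}|$ is within $1.5\rho$ of $A/|\beta|$ for some $A$ with $|A-A_1|\le2.5\epsilon$. On the region $a>0$, $A\ge\frac12$, both partial derivatives of $\theta(a,A)=\arctan(A/a)$ are at most $2$ in absolute value. Hence

$$|\psi_{14}-\theta(|\beta|,A_1)|\le1.5\rho+5\epsilon.$$

The component along $f_2$ gives, in the same way,

$$|\psi_{23}-\theta(|\alpha|,A_2)|\le1.5\rho+5\epsilon.$$

Combining these with (17) and (18), we obtain $|\psi_{14}-\psi_{23}|\le3\rho+19\epsilon\le4.9\rho$. By (15), $|h_{14}-h_{23}|\le7\rho$, which proves (8).

*Proof of (9).* Here (16) applies to $s_{13}$ and $s_{14}$. Put $a=h_{34}^{1/2}$. We may assume $a>12\rho$, so that $\epsilon\le a/120$.

Write $B_1=f_1y^T+yf_1^T$ with $y=\xi_1v_1+\frac12m_1f_1$. Then $\|y\|^2\le\frac12$, and (14) gives $a\le\epsilon+\sqrt2\,\|P_{34}f_1\|$. So there is a unit vector $x=\alpha v_3+\beta v_4$ with $|f_1^Tx|\ge0.7a$.

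By symmetry, assume $|\alpha|\ge|\beta|$. From (16) we get $0.7a\le3\rho|\alpha|$, and therefore

$$\zeta:=\Big\|v_3+\frac\beta\alpha v_4\Big\|=\frac1{|\alpha|}\le\frac{4.3\rho}a\le0.36.$$

Let $\omega=|\beta/\alpha|\le1$. The components of $v_3+(\beta/\alpha)v_4$ orthogonal to $\Pi$ and along $f_2$ give

$$1-\omega\le\zeta,\qquad\big||s_{23}|-\omega|s_{24}|\big|\le\zeta.$$

For every $z\ge0$,

$$0\le\arctan z-\arctan(\omega z)\le\frac{(1-\omega)z}{1+\omega^2z^2}\le\frac{1-\omega}{2\omega}\le\zeta.$$

Hence $|\psi_{23}-\psi_{24}|\le2\zeta$. By (15),

$$a\,|h_{23}-h_{24}|\le2.6\cdot4.3\rho+6\epsilon\le12\rho,$$

which proves (9). $\square$
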